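# The cost of sketches with few frontal slices in sketch-and-project methods for tensor linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor sketch-and-project method solves a t-product system with an $m\times n\times l$ coefficient tensor, usually with sketches that have one nonzero frontal slice. We study the best convergence factor $1-\lambda$ that real sketches of size $\tau<n$ with at most $d$ nonzero frontal slices can reach when their distribution is tailored to the system. The weight is fixed, the system has full column rank, and $l\ge3$. For $\tau d\ge2$, the worst-case value of $\lambda$ is $\frac\tau n\min\{1,\frac{2d}l\}$, up to a factor between $\frac l{l+4}$ and $(1-\frac\tau n)^{-2}$. For $\tau=d=1$ it is zero. We also bound from below the iteration count of every adaptive rule that uses such sketches. For condition number at most $\kappa$, the worst-case value has order $\frac\tau n\max\{\kappa^{-2},\min\{1,\frac dl\}\}$, provided that $2\le\tau d\le n/8$ and $n\ge2\ln(2l)$.

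## 1. Introduction

We are concerned with the consistent system
$$\mathcal A*\mathcal X=\mathcal B,\tag{1.1}$$
where $\mathcal A\in\mathbb R^{m\times n\times l}$, $\mathcal X\in\mathbb R^{n\times p\times l}$, and $*$ is the t-product of Kilmer and Martin [1]. Such systems occur, for example, in the deblurring of image sequences. A Fourier transform along the third mode splits (1.1) into $l$ matrix systems, one per frequency.

Ma and Molitor [2] carried the randomized Kaczmarz method [3] over to (1.1). Building on [5, 6], Tang, Yu, Zhang and Li [4] introduced the tensor sketch-and-project (TSP) method and adaptive variants of it. Given a sketch $\mathcal S\in\mathbb R^{m\times\tau\times l}$ and a T-symmetric T-positive definite weight $\mathcal Q$, one step is
$$\mathcal X^{t+1}=\mathcal X^t-\mathcal Q^{-1}*\mathcal A^T*\mathcal S*(\mathcal S^T*\mathcal A*\mathcal Q^{-1}*\mathcal A^T*\mathcal S)^\dagger*\mathcal S^T*(\mathcal A*\mathcal X^t-\mathcal B).\tag{1.2}$$
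For independent, identically distributed sketches, they proved that the mean squared error contracts by a factor $1-\lambda$. Here $\lambda$ is the smallest eigenvalue of an expected projector, and we call it the *gap*. Their Remark 3.2 gives the limit $\lambda\le\tau/n$. Later extensions and accelerations, such as [7, 8, 9], supply further convergence guarantees.

The authors of [4] observed that the usual Gaussian and sampling sketches have one nonzero frontal slice, so that all frequencies receive the same sketching matrix. They proposed two strategies that avoid this and reported gains in experiments, but did not quantify the loss. The same distinction appears in tensor cross approximation, where the common-index bound of [10] needs a frequency-alignment assumption.

The closest lower bounds that we know concern matrices. Kovalev, Gorbunov, Gasanov and Richtárik [11] showed that coordinate sampling can be arbitrarily slow for every choice of probabilities. They also showed that conjugate directions always reach the optimal gap $1/n$. For matrices, therefore, the only difficulty is to find a good distribution. We show that for tensors there is an obstruction that no distribution removes.

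Assume that $l\ge3$, that $\tau<n\le m$, and that $\mathcal Q$ is fixed before the system is chosen. Let $\lambda_*(\tau,d)$ be the worst case, over systems of full column rank, of the best gap of real sketches with at most $d$ nonzero frontal slices. Our main result is that, for $\tau d\ge2$,
$$\frac l{l+4}\ \le\ \frac{\lambda_*(\tau,d)}{\frac\tau n\min\{1,\frac{2d}l\}}\ \le\ \Big(1-\frac\tau n\Big)^{-2}.\tag{1.3}$$
The two sides agree as $l\to\infty$ and $\tau/n\to0$. In that regime, one-slice sketches with $\tau\ge2$ lose a factor $l/2$, and half of the frontal slices are necessary and sufficient for the gap $\tau/n$. We also prove the following.

- In the remaining case, $\lambda_*(1,1)=0$.
- On the hard systems, every adaptive rule using these sketches needs about $nl/(2\tau d)$ steps, when $\tau\ll n$, before a suitable error decreases appreciably in the spectral norm.
- If $2\le\tau d\le n/8$ and $n\ge2\ln(2l)$, a condition number of order $\sqrt{l/d}$ already produces a loss of order $l/d$.
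- On some systems, the second improved strategy of [4] gains a factor of about $l/4$, for large $n$, over all one-slice sketches of size one.

The proofs use Schubert cells. The hard systems come from a real version of Kleiman's general-translate argument [12]. Similar parameter counts are used in pole placement [13], and Schubert calculus has been applied to subspace designs [16] in [17]. The converse combines minimax duality, the Hersch–Zwahlen inequality [14, 15], and an interpolation lemma for real polynomials.

Section 2 fixes the notation. Section 3 constructs the hard systems, and Section 4 proves the converse and (1.3). Section 5 treats bounded condition numbers, Section 6 treats the improved strategy, and Section 7 concludes.

## 2. Notation and preliminaries

Throughout, $l\ge3$, $1\le\tau<n\le m$ and $d\ge1$. As in [4], $\mathbb K^{m\times n}_l$ denotes the real $m\times n\times l$ tensors, or tubal matrices, and $\mathcal A_{(j)}$ is the $j$-th frontal slice. With $\omega=e^{-2\pi\mathrm i/l}$, the Fourier slices are
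$$\widehat A_k=\sum_{j=0}^{l-1}\omega^{jk}\mathcal A_{(j+1)},\qquad k\in\mathbb Z/l\mathbb Z.$$
The t-product multiplies Fourier slices, and transposition replaces each by its conjugate transpose. Moreover,
$$\|\mathcal A\|_F^2=\frac1l\sum_k\|\widehat A_k\|_F^2,\qquad\|\mathcal A\|_2=\max_k\|\widehat A_k\|_2.$$
We say that $\mathcal A$ has full column rank if every $\widehat A_k$ does. Its condition number is the largest singular value of all the $\widehat A_k$ divided by the smallest.

A tensor is real exactly when $\widehat A_{-k}=\overline{\widehat A_k}$ for all $k$. It is therefore determined by the frequencies in
$$\Phi=\{0,\dots,\lfloor l/2\rfloor\},\qquad L=|\Phi|=\lfloor l/2\rfloor+1.$$
Put $(\mathbb F_k,w_k)=(\mathbb R,1)$ if $2k\equiv0\pmod l$, and $(\mathbb F_k,w_k)=(\mathbb C,2)$ otherwise. Then $\sum_{k\in\Phi}w_k=l$, and the slices with $k\in\Phi$ may be prescribed freely over $\mathbb F_k$.

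Replacing $\mathcal A$ by $\mathcal A*\mathcal Q^{-1/2}$ and $\mathcal X$ by $\mathcal Q^{1/2}*\mathcal X$ reduces (1.2) to the case $\mathcal Q=\mathcal I$, which we assume from now on. For another fixed weight, norms and condition numbers refer to the transformed system.

Write $P[W]$ for the orthogonal projector onto a subspace $W$, and set
$$M_k=\widehat A_k^H,\qquad Z_k(\mathcal S)=P[\operatorname{range}(M_k\widehat S_k)].$$
If $\mathcal X^\star$ solves (1.1), a step of (1.2) multiplies the $k$-th Fourier slice of the error $\mathcal E^t=\mathcal X^t-\mathcal X^\star$ by $I-Z_k(\mathcal S)$. The gap of a distribution of sketches is
$$\lambda=\min_{k\in\Phi}\lambda_{\min}(\mathbf E[Z_k(\mathcal S)]).$$
By [4, Theorems 3.1 and 4.1], $\mathbf E\|\mathcal E^t\|_F^2\le(1-\lambda)^t\|\mathcal E^0\|_F^2$. Conversely, let $\mathcal E^0$ be a real eigenvector of the expected projector for $\lambda$. Jensen's inequality gives $\mathbf E\|\mathcal E^t\|_F^2\ge(1-\lambda)^{2t}\|\mathcal E^0\|_F^2$. Thus the gap determines the actual worst-case convergence exponent within a factor of two.

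**Definition 2.1.** Let $\mathfrak S(\tau,d)$ be the set of $\mathcal S\in\mathbb K_l^{m\times\tau}$ with at most $d$ nonzero frontal slices, in any positions. Let $\lambda(\mathcal A;\tau,d)$ be the supremum of the gaps of all distributions on $\mathfrak S(\tau,d)$. Set
$$\lambda_*(\tau,d)=\inf\{\lambda(\mathcal A;\tau,d):\mathcal A\in\mathbb K_l^{m\times n}\text{ has full column rank}\}.$$

**Lemma 2.1.**

(a) $\lambda(\mathcal A;\tau,d)$ is at most $\tau/n$ and is nondecreasing in $\tau$ and $d$.

(b) $\lambda(\mathcal A;\tau d,1)\ge\lambda(\mathcal A;\tau,d)$.

(c) Let $\mathcal C$ have at most $e$ nonzero frontal slices. A sketch $\mathcal S\in\mathfrak S(\tau,d)$ for $\mathcal C*\mathcal A$ gives the same projectors as the sketch $\mathcal C^T*\mathcal S\in\mathfrak S(\tau,de)$ for $\mathcal A$.

*Proof:* For (a), note that $\operatorname{tr}Z_k\le\tau$ and that zero columns may be appended to a sketch. For (b), place the nonzero frontal slices of $\mathcal S$ side by side in one frontal slice. The range of this slice contains the range of every $\widehat S_k$. For (c), use $(\widehat C_k\widehat A_k)^H\widehat S_k=M_k\widehat C_k^H\widehat S_k$ and the fact that the t-product is a cyclic convolution of frontal slices. ∎

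Part (c) with $e=1$ reduces Sections 3 and 4 to $m=n$. Appending zero horizontal slices to a square system preserves every lower bound and the condition number. Conversely, let $\mathcal A$ have full column rank. Each $\det(C\widehat A_k)$ is a nonzero polynomial in the entries of an $n\times m$ matrix $C$, so some real $C$ makes all $C\widehat A_k$ invertible. The gap available for $\mathcal A$ is at least that of this square system.

Now let $m=n$, and let $\operatorname{Gr}_k$ be the Grassmannian of $\tau$-dimensional subspaces of $\mathbb F_k^n$. Define $Y\subseteq\prod_{k\in\Phi}\operatorname{Gr}_k$ as the closure of
$$\{(\operatorname{range}\widehat S_k)_{k\in\Phi}:\ \mathcal S\in\mathfrak S(\tau,d),\ \operatorname{rank}\widehat S_k=\tau\text{ for all }k\}.$$
We use the following facts about semialgebraic sets [19, Sections 2.2, 2.8 and 9.3]. Images under semialgebraic maps and closures are semialgebraic, and closure preserves dimension. If all nonempty fibres of a semialgebraic map have dimension at least $f$ (at most $f$), then the dimension of the domain is at least (at most) $f$ plus that of the image.

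**Lemma 2.2.** The set $Y$ is compact and semialgebraic, and its real dimension is at most
$$\beta=\tau(nd-\tau).$$
For each $\mathcal S\in\mathfrak S(\tau,d)$, some $y\in Y$ satisfies $\operatorname{range}\widehat S_k\subseteq y_k$ for all $k\in\Phi$.

*Proof:* There are finitely many choices for the positions of the nonzero slices, and each leaves at most $\tau nd$ real parameters. Multiplying all frontal slices on the right by an element of $GL_\tau(\mathbb R)$ does not change the ranges. This action is free on sketches of full rank, so all fibres have dimension at least $\tau^2$. This gives the dimension bound.

For the last claim, add $s[I_\tau\ \ 0]^T$ to one of the nonzero frontal slices of $\mathcal S$, or to any slice if $\mathcal S=0$. The top $\tau\times\tau$ minor of each Fourier slice becomes a nonzero polynomial in $s$. All ranks therefore equal $\tau$ for small real $s\ne0$. Take $y$ to be a limit point of the ranges as $s\to0$. ∎

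Finally, let $U_j=\operatorname{span}(e_j,\dots,e_n)$ and $\pi_j=P[U_j]$. The *pivots* $j_1<\dots<j_\tau$ of a $\tau$-dimensional subspace $W$ are the positions at which its nonzero vectors have their first nonzero entry. Thus
$$\dim(W\cap U_j)=\#\{r:j_r\ge j\}.$$
The subspaces with given pivots form a Schubert cell. Counting the free entries of the echelon form shows that its codimension over the base field is $\sum_r(j_r-r)$.

## 3. Lower bounds for the TSP method and its adaptive variants

### 3.1. Construction of the hard systems

The systems below have strongly graded singular values. To act on the $j$-th singular direction at one frequency, a sketch must nearly satisfy at least $j-\tau$ conditions. We first arrange that the conditions at different frequencies are independent.

**Lemma 3.1.** There are matrices $G_k\in GL_n(\mathbb F_k)$, $k\in\Phi$, such that
$$\sum_{k\in\Phi}w_k\sum_{j=\tau+1}^n\dim(G_ky_k\cap U_j)\le\beta\qquad\text{for all }y\in Y.$$

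*Proof:* Let $\mathbf G=\prod_kGL_n(\mathbb F_k)$. Consider a product $\Omega$ of Schubert cells, one in each $\operatorname{Gr}_k$, with pivots $j_{k,r}$. Suppose that its real codimension
$$c=\sum_kw_k\sum_r(j_{k,r}-r)$$
exceeds $\beta$.

The group $\mathbf G$ acts transitively on $\prod_k\operatorname{Gr}_k$, so $G\mapsto Gy$ is a submersion for each $y$. Hence $\{G:Gy\in\Omega\}$ has dimension $\dim\mathbf G-c$. It follows that $\{(G,y)\in\mathbf G\times Y:Gy\in\Omega\}$ has dimension at most $\beta+\dim\mathbf G-c<\dim\mathbf G$. The same bound holds for its projection to $\mathbf G$.

There are finitely many such $\Omega$, so some $G$ lies outside all these projections. For this $G$, every point of $GY$ lies in a product of cells of codimension at most $\beta$. Finally, a subspace $W$ with pivots $j_r$ satisfies
$$\sum_{j>\tau}\dim(W\cap U_j)=\sum_r\max\{j_r-\tau,0\}\le\sum_r(j_r-r).\qquad∎$$

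Fix these matrices. For $0<\varepsilon<1$, define the real tensor $\mathcal A_\varepsilon$ by
$$M_k=D_\varepsilon G_k\quad(k\in\Phi),\qquad D_\varepsilon=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{n-1}).$$
The next lemma allows the sketch to depend on $\varepsilon$ in any way.

**Lemma 3.2.** Let $\varepsilon_i\to0$ and $\mathcal S_i\in\mathfrak S(\tau,d)$. Along a subsequence, the projectors $Z_k(\mathcal S_i)$ for $\mathcal A_{\varepsilon_i}$ converge to projectors $Z_k$ with
$$\sum_{k\in\Phi}w_k\sum_{j=\tau+1}^n\operatorname{rank}(\pi_jZ_k)\le\beta.\tag{3.1}$$

*Proof:* Choose $y^i\in Y$ for $\mathcal S_i$ by Lemma 2.2. By compactness we may assume that
$$y^i\to y\in Y,\qquad D_{\varepsilon_i}G_ky_k^i\to V_k,\qquad Z_k(\mathcal S_i)\to Z_k.$$
Then $\operatorname{range}Z_k\subseteq V_k$. By Lemma 3.1, it suffices to show that $\dim\pi_jV_k\le r$, where $r=\dim(G_ky_k\cap U_j)$ and $j>\tau$.

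The map $I-\pi_j$ is injective on some $(\tau-r)$-dimensional subspace of $G_ky_k$. Approximate a basis of that subspace by vectors of $G_ky^i_k$. For large $i$, this gives subspaces $N_i\subseteq G_ky_k^i$ of dimension $\tau-r$ on which $\|(I-\pi_j)x\|\ge c\|x\|$, with $c>0$ independent of $i$. For $x\in N_i$,
$$\|\pi_jD_{\varepsilon_i}x\|\le\varepsilon_i^{j-1}\|x\|,\qquad\|(I-\pi_j)D_{\varepsilon_i}x\|\ge c\,\varepsilon_i^{j-2}\|x\|.$$
Every limit point of the subspaces $D_{\varepsilon_i}N_i$ is therefore a $(\tau-r)$-dimensional subspace of $V_k\cap\ker\pi_j$. Since $\dim V_k=\tau$, the claim follows. ∎

### 3.2. The lower bounds

**Theorem 3.1.** Let $\eta>0$, $\beta=\tau(nd-\tau)$ and
$$\Lambda=\frac{2\beta}{l(n-\tau)(n-\tau+1)}.$$
There is an $\mathcal A\in\mathbb K_l^{m\times n}$ of full column rank with the following properties.

(a) $\lambda(\mathcal A;\tau,d)\le\Lambda+\eta$.

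(b) Let $1\le p\le n-\tau$ and $\mathcal X^0=0$. Let $\mathcal X^\star$ have first frontal slice $[e_{n-p+1},\dots,e_n]$ and no other nonzero slice. For every sequence of $T$ sketches in $\mathfrak S(\tau,d)$,
$$\|\mathcal E^T\|_F^2\ge\Big(1-\frac{T\beta}{lp(n-\tau-p+1)}-\eta\Big)\|\mathcal E^0\|_F^2.$$

(c) In the setting of (b), if $p=n-\tau$ and $T<1/\Lambda$, then $\|\mathcal E^T\|_2\ge(1-\eta)\|\mathcal E^0\|_2$.

*Proof:* We show that $\mathcal A_\varepsilon$ has each property for all sufficiently small $\varepsilon$.

For an orthogonal projector $Z$ we have $\operatorname{tr}(\pi_jZ)=\|\pi_jZ\|_F^2\le\operatorname{rank}(\pi_jZ)$. Lemma 3.2 thus implies
$$\sup_{\mathcal S\in\mathfrak S(\tau,d)}\ \sum_kw_k\sum_{j>\tau}\operatorname{tr}(\pi_jZ_k(\mathcal S))\le\beta+o(1)\qquad(\varepsilon\to0).$$
Under a distribution with gap $\lambda$, the double sum has expectation at least
$$\lambda l\sum_{j>\tau}(n-j+1)=\tfrac12\lambda l(n-\tau)(n-\tau+1).$$
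This proves (a).

Statements (b) and (c) are nontrivial for only finitely many pairs $(p,T)$. Suppose that one of them fails for a fixed pair along a sequence $\varepsilon_i\to0$. Apply Lemma 3.2 to each of the $T$ steps to obtain limit projectors $Z_k^0,\dots,Z_k^{T-1}$. Let $V_k$ be the sum of their ranges, and put $u_k=\dim\pi_{n-p+1}V_k$. Adding the $T$ inequalities (3.1) gives
$$\sum_kw_k\sum_{j>\tau}\dim\pi_jV_k\le T\beta.\tag{3.2}$$
The subspace $U_{n-p+1}\cap V_k^\perp$ has dimension $p-u_k$, and every $I-Z_k^t$ fixes it pointwise. Each Fourier slice of $\mathcal E^0$ is an isometry onto $U_{n-p+1}$. Consequently, $\|\mathcal E^0\|_F^2=p$ and
$$\lim_i\|\mathcal E^T\|_F^2\ge p-\frac1l\sum_kw_ku_k.$$
For $\tau<j\le n-p+1$ we have $\dim\pi_jV_k\ge u_k$. Hence (3.2) gives $(n-\tau-p+1)\sum_kw_ku_k\le T\beta$. So (b) cannot fail along the sequence.

Now let $p=n-\tau$. If $u_k=p$ for all $k$, then $\dim\pi_jV_k=n-j+1$ for all $j>\tau$, and (3.2) yields $T\ge1/\Lambda$. Thus $T<1/\Lambda$ implies $u_k<p$ for some $k$. A unit vector of $U_{n-p+1}$ is then fixed at that frequency, so $\lim_i\|\mathcal E^T\|_2\ge1=\|\mathcal E^0\|_2$. So (c) cannot fail either. ∎

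**Remark 3.1.** Parts (b) and (c) hold for every sequence of sketches. They cover the max-distance, adaptive-probability and capped rules of [4] on any family in $\mathfrak S(\tau,d)$, and also rules that know $\mathcal X^\star$.

For $d=1$, part (c) excludes appreciable progress in fewer than $l(n-\tau+1)/(2\tau)$ steps. Unrestricted sketches solve every system of full column rank in $\lceil n/\tau\rceil$ steps: let $\widehat S_k$ run through consecutive blocks of columns of $M_k^\dagger$.

## 4. Attainability of the lower bound

### 4.1. Two lemmas

We continue to assume $m=n$. The first lemma prescribes pivots at $d$ frequencies simultaneously.

**Lemma 4.1.** Let $K\subseteq\Phi$ have $d$ elements. For $k\in K$, let $j_{k,1},\dots,j_{k,\tau}$ be distinct elements of $\{1,\dots,n\}$, and suppose that
$$\sum_{k\in K}w_k(j_{k,r}-1)\le nd-1\qquad(r=1,\dots,\tau).\tag{4.1}$$
Then, for arbitrary $G_k\in GL_n(\mathbb F_k)$, some $y\in Y$ satisfies
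$$\dim(G_ky_k\cap U_j)\ge\#\{r:j_{k,r}\ge j\}\qquad(k\in K,\ 1\le j\le n).$$

*Proof:* The set $Y$ is compact and intersection dimension is upper semicontinuous. The conclusion is therefore a closed condition on $(G_k)_{k\in K}$, and it suffices to prove it for a dense set of these tuples.

Attach $G_z=G_k$ to the node $z=\omega^k$ and $G_z=\overline{G_k}$ to the node $z=\omega^{-k}$, for $k\in K$. Fix $r$. On the $nd$-dimensional space of $\mathbb C^n$-valued polynomials $s$ of degree less than $d$, consider the functionals
$$s\mapsto(G_zs(z))_i,\qquad z=\omega^{\pm k},\quad k\in K,\quad i<j_{k,r}.\tag{4.2}$$
For one $k_0\in K$, add the functional with $z=\omega^{k_0}$ and $i=j_{k_0,r}$. By (4.1), there are now at most $nd$ functionals, and at most $n$ belong to any one node.

We claim that they are independent for generic $(G_k)$. First regard the matrices $G_z$ at different nodes as unrelated. List the functionals node by node, and choose the rows of the $G_z$ so that the $\nu$-th functional reads coordinate $\nu$ of $s$, modulo $n$. Each coordinate of $s$ is then evaluated at no more than $d$ nodes, all distinct. These evaluations are independent by Lagrange interpolation. Hence some maximal minor is a nonzero polynomial in the entries of the $G_z$.

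For each conjugate pair of nodes, make the invertible substitution $G_z=R+\mathrm iR'$, $G_{\bar z}=R-\mathrm iR'$. The admissible tuples then correspond to real values of all the variables. A nonzero polynomial is nonzero on an open dense set of real points. This proves the claim, simultaneously for all $r$ and $k_0$.

Take such a generic tuple. The common kernel of (4.2) is invariant under conjugation of coefficients, so it is spanned by real polynomials. None of the added functionals vanishes identically on it. A real vector space is not a finite union of proper subspaces. Thus there is a real polynomial $s_r$ in the kernel on which all the added functionals are nonzero. For each $k\in K$, the first nonzero entry of $G_ks_r(\omega^k)$ is at position $j_{k,r}$.

Use the coefficients of $[s_1(z),\dots,s_\tau(z)]$ as the first $d$ frontal slices of a sketch $\mathcal S$. For $k\in K$, the range of $G_k\widehat S_k$ has dimension $\tau$ and pivots $j_{k,1},\dots,j_{k,\tau}$. Lemma 2.2 supplies the required $y$. ∎

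The second lemma is the classical construction of permutations with nearly constant sum. It is the source of the factor $2$ in (1.3).

**Lemma 4.2.** For $d\ge2$, there are permutations $\sigma_1,\dots,\sigma_d$ of $\{0,\dots,n-1\}$ such that $2\sum_i\sigma_i(a)\le nd-1$ for every $a$.

*Proof:* The two permutations $a$ and $n-1-a$ have sum $n-1$. For three permutations, put $q=\lfloor n/2\rfloor$ and use the triples
$$(a,\ a+q,\ n-1-2a)\quad(0\le a<n-q),$$
$$(n-q+b,\ b,\ n-2-2b)\quad(0\le b<q).$$
Each coordinate runs through $\{0,\dots,n-1\}$, and each sum is at most $n-1+q$. Combining pairs with at most one triple gives $2\sum_i\sigma_i(a)\le d(n-1)+1\le nd-1$. ∎

### 4.2. The worst-case gap

**Theorem 4.1.** Let $\mathcal A\in\mathbb K_l^{m\times n}$ have full column rank, and let $\tau d\ge2$. Then
$$\lambda(\mathcal A;\tau,d)\ge\frac{\tau'}n\min\Big\{1,\frac dL\Big\},$$
where $\tau'=\tau-1$ if $d=1$ and $\tau$ is odd and larger than $L$, and $\tau'=\tau$ otherwise.

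*Proof:* We may assume $m=n$. Suppose first that $2\le d\le L$.

Let $\rho=(\rho_k)_{k\in\Phi}$ range over tuples of positive semidefinite matrices over $\mathbb F_k$ with $\sum_k\operatorname{tr}\rho_k=1$. Apply the minimax theorem to this set and to the compact convex hull of $\{(P[M_ky_k])_k:y\in Y\}$. Every $y\in Y$ is a limit of ranges of actual sketches, and the $M_k$ are invertible. Hence
$$\lambda(\mathcal A;\tau,d)\ge\min_\rho\max_{y\in Y}\sum_{k\in\Phi}\operatorname{tr}(\rho_kP[M_ky_k]).\tag{4.3}$$

Fix $\rho$. Write $\rho_k=O_k\operatorname{diag}(\rho_{k,1},\dots,\rho_{k,n})O_k^H$, where $O_k$ is unitary over $\mathbb F_k$ and $0=\rho_{k,0}\le\rho_{k,1}\le\dots\le\rho_{k,n}$. Put $G_k=O_k^HM_k$.

Choose a uniformly random subset $K=\{k_1,\dots,k_d\}$ of $\Phi$. Independently, choose a uniformly random subset $\{a_1,\dots,a_\tau\}$ of $\{0,\dots,n-1\}$. With the permutations of Lemma 4.2, set
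$$j_{k_i,r}=1+\sigma_i(a_r).$$
Condition (4.1) holds because $w_k\le2$. Let $y$ be given by Lemma 4.1. For $k\in K$,
$$\begin{aligned}\operatorname{tr}(\rho_kP[M_ky_k])&=\sum_{j=1}^n(\rho_{k,j}-\rho_{k,j-1})\operatorname{tr}(\pi_jP[G_ky_k])\\&\ge\sum_{j=1}^n(\rho_{k,j}-\rho_{k,j-1})\,\#\{r:j_{k,r}\ge j\}=\sum_{r=1}^\tau\rho_{k,j_{k,r}}.\end{aligned}$$
This step is the Hersch–Zwahlen inequality. The terms of (4.3) with $k\notin K$ are nonnegative.

Each pair $(k,j)$ is selected with probability $(d/L)(\tau/n)$, and $\sum_{k,j}\rho_{k,j}=1$. Averaging over the random choices shows that the maximum in (4.3) is at least $d\tau/(Ln)$. This proves the theorem for $2\le d\le L$. Monotonicity gives the case $d>L$.

For $d=1$, use Lemma 2.1. If $2\le\tau\le L$, then
$$\lambda(\mathcal A;\tau,1)\ge\lambda(\mathcal A;1,\tau)\ge\frac\tau{nL}.$$
For any $\tau\ge2$,
$$\lambda(\mathcal A;\tau,1)\ge\lambda(\mathcal A;\lfloor\tau/2\rfloor,2)\ge\frac{2\lfloor\tau/2\rfloor}{nL}.\qquad∎$$

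**Corollary 4.1.** If $\tau d\ge2$, then (1.3) holds. If $d\ge L$, then $\lambda_*(\tau,d)=\tau/n$.

*Proof:* Theorem 3.1(a) and Lemma 2.1(a) give $\lambda_*\le\min\{\tau/n,\Lambda\}$, and
$$\Lambda\le\frac\tau n\cdot\frac{2d}l\Big(1-\frac\tau n\Big)^{-2}.$$
For the other side, use Theorem 4.1 and $L+1\le(l+4)/2$. In the exceptional case $\tau\ge L+1$, so $(\tau-1)/L\ge\tau/(L+1)$. The last claim follows from Theorem 4.1 and Lemma 2.1(a). ∎

**Remark 4.1.** Theorem 4.1 is an existence statement, and its distributions depend on $\mathcal A$. It shows that the bound of Theorem 3.1(a) cannot be improved asymptotically when $l\to\infty$, $\tau/n\to0$, $\tau d\ge2$ and $d\le l/2$. It does not provide an efficient way to construct the sketches.

## 5. Systems with bounded condition number

The condition number of $\mathcal A_\varepsilon$ is unbounded as $\varepsilon\to0$. We now determine how much ill-conditioning is needed. For $\kappa\ge1$, define $\lambda_\kappa(\tau,d)$ like $\lambda_*(\tau,d)$, with the infimum restricted to condition numbers at most $\kappa$.

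The first lemma is a Gaussian bound of a familiar type; see [20] for finer results on real matrices. We need it for a real sketch acting on complex slices.

**Lemma 5.1.** If $\mathcal A$ has condition number at most $\kappa$, a standard Gaussian sketch supported on the first frontal slice has gap at least $\tau/((n+\tau+1)\kappa^2)$.

*Proof:* Fix $k$, and let $S$ be the Gaussian slice. Put $M=M_k$, $\Sigma=MM^H$, $B=M^HM$ and $N=MSS^TM^H$. Since $Z_kN=NZ_k=N$, the inequality $(Z_k-tN)^2\succeq0$ gives $Z_k\succeq2tN-t^2N^2$.

We have $\mathbf EN=\tau\Sigma$. The formula for Gaussian fourth moments gives
$$\mathbf EN^2=\tau(\tau-1)\Sigma^2+\tau M\big((\operatorname{tr}B)I+B+B^T\big)M^H\preceq\tau(n+\tau+1)\|M\|_2^2\,\Sigma.$$
Taking $t=((n+\tau+1)\|M\|_2^2)^{-1}$ yields $\mathbf EZ_k\succeq\tau t\Sigma$, which proves the lemma. ∎

The next lemma provides a robust subspace design in the spirit of [18]. We give a standard net argument for the parameters needed here.

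**Lemma 5.2.** Let $1\le h\le n/8$, $n\ge2\ln(2l)$ and $\delta=10^{-5}$. There are real orthogonal projectors $P_k$, $k\in\Phi$, of rank $\lceil n/2\rceil$ with the following property. For every real $n\times h$ isometry $V$, the matrices $V^TP_kV$ have altogether fewer than $8h$ eigenvalues below $\delta^2$.

*Proof:* Put $r=\lceil n/2\rceil$ and $N=8h$. Let $\Gamma_k$ be independent standard Gaussian $r\times n$ matrices, and let $P_k$ project onto their row spaces. The bound $\mathbf P(\|\Gamma_k\|_2>\sqrt r+\sqrt n+t)\le e^{-t^2/2}$ [21, Theorem II.13] shows that all $\|\Gamma_k\|_2\le3\sqrt n$ with probability at least $1-Le^{-n/2}\ge1/2$.

Suppose that these norm bounds hold and that the property fails for some $V$. Then there are integers $\nu_k\ge0$ with sum $N$ and real $h\times\nu_k$ isometries $R_k$ such that $\|P_kVR_k\|_2\le\delta$.

The real $a\times b$ isometries have a $\delta$-net in the spectral norm that consists of at most $(3/\delta)^{ab}$ isometries. Replacing $V$ and $R_k$ by net points $V'$ and $R_k'$ gives $\|P_kV'R_k'\|_2\le3\delta$. Since $\Gamma_k=\Gamma_kP_k$,
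$$\sum_k\|\Gamma_kV'R_k'\|_F^2\le81\delta^2nN\le162\delta^2rN.\tag{5.1}$$

For fixed net points, the left side has the $\chi^2$ distribution with $rN$ degrees of freedom. The Chernoff bound $\mathbf P(\chi_D^2\le aD)\le(ea)^{D/2}$ shows that (5.1) has probability at most $(21\delta)^{nN/2}$.

There are at most $L^N\le e^{nN/2}$ choices of $(\nu_k)$. For each, there are at most $(3/\delta)^{nh+hN}\le(3/\delta)^{nN/4}$ choices of net points. The union bound is $(1323e^2\delta)^{nN/4}<1/2$. The property therefore holds with positive probability. ∎

**Theorem 5.1.** Let $\kappa\ge1$.

(a) We have
$$\frac1{(n+2)\kappa^2}\le\lambda_\kappa(1,1)\le\frac1{\lfloor n/2\rfloor\kappa^2}.$$
In particular, $\lambda_*(1,1)=0$.

(b) There are absolute constants $c,C>0$ such that, if $2\le\tau d\le n/8$ and $n\ge2\ln(2l)$, then
$$c\,\frac\tau n\,\theta\le\lambda_\kappa(\tau,d)\le C\,\frac\tau n\,\theta,\qquad\theta=\max\Big\{\kappa^{-2},\min\Big\{1,\frac dl\Big\}\Big\}.$$

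*Proof:* The left inequalities follow from Lemma 5.1 and Theorem 4.1. For the right inequalities we may take $m=n$.

(a) Since $l\ge3$, we have $\mathbb F_1=\mathbb C$. Let $M_1$ be block diagonal with $\lfloor n/2\rfloor$ blocks
$$\frac1{\sqrt2}\begin{bmatrix}1&\mathrm i\\\kappa^{-1}&-\mathrm i\kappa^{-1}\end{bmatrix},$$
followed by an entry $1$ if $n$ is odd. Set $M_k=I$ for the other $k\in\Phi$. The condition number is $\kappa$.

For $\mathcal S\in\mathfrak S(1,1)$, the vector $\widehat S_1$ is a scalar multiple of a real vector. Hence $x=M_1\widehat S_1$ satisfies $|x_{2a}|=\kappa^{-1}|x_{2a-1}|$ in every block. The $\lfloor n/2\rfloor$ even-numbered diagonal entries of $Z_1(\mathcal S)$ thus sum to at most $\kappa^{-2}$. Taking expectations proves (a).

(b) Take the projectors of Lemma 5.2 with $h=\tau d$, and set
$$M_k=P_k+\kappa^{-1}(I-P_k).$$
The condition number is again $\kappa$. Given $\mathcal S\in\mathfrak S(\tau,d)$, choose a real $n\times h$ isometry $V$ whose range contains the columns of all its frontal slices. Let $\nu_k$ be the number of eigenvalues of $V^TP_kV$ below $\delta^2$.

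Choose an orthonormal basis $(x_i)$ of $\operatorname{range}\widehat S_k$ that diagonalizes the compression of $P_k$, and call the eigenvalues $\alpha_i$. This range lies in the complex span of the columns of $V$. By Cauchy interlacing, at most $\nu_k$ of the $\alpha_i$ are below $\delta^2$. The vectors $M_kx_i$ are orthogonal, so
$$\operatorname{tr}\big((I-P_k)Z_k(\mathcal S)\big)=\sum_i\frac{\kappa^{-2}(1-\alpha_i)}{\alpha_i+\kappa^{-2}(1-\alpha_i)}\le\nu_k+\frac\tau{\delta^2\kappa^2}.$$
Sum over $k\in\Phi$ and take expectations. Every gap $\lambda$ satisfies
$$L\lfloor n/2\rfloor\,\lambda\le8\tau d+\frac{L\tau}{\delta^2\kappa^2}.$$
Together with $L\ge l/2$ and $\lambda\le\tau/n$, this proves (b). ∎

**Remark 5.1.** Under the assumptions of (b), and for $d\le l$, the largest loss relative to unrestricted sketches has order $\min\{\kappa^2,l/d\}$. For $d=1$ and $\kappa^2\le l$, no tailored distribution improves the worst-case gap of the one-slice Gaussian sketch by more than a constant factor.

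## 6. The gain of the second improved strategy

The TSP-II method of [4, Section 5] sketches each frequency separately and returns the real part of the inverse transform. Its variant ATRKR-MD-II selects, at each frequency, a row whose projection decreases the error most. The next result shows that this strategy can beat every one-slice sketch of size one by a factor of order $l$. These sketches include all selections of a horizontal slice.

**Corollary 6.1.** Let $n\ge2$ and $\eta>0$. There is an $\mathcal A'\in\mathbb K_l^{nL\times n}$ of full column rank with the following properties.

(a) For sketches in $\mathfrak S(1,1)$, the conclusions of Theorem 3.1 hold with $\tau=1$ and with $\beta$ replaced by $2n-1$. In particular,
$$\lambda(\mathcal A';1,1)\le\frac{4n-2}{ln(n-1)}+\eta.$$

(b) For every consistent right-hand side and every initial point, the output of ATRKR-MD-II satisfies $\|\mathcal E^t\|_F^2\le(1-1/n)^t\|\mathcal E^0\|_F^2$. The same bound holds in expectation for TSP-II with suitable fixed row probabilities.

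*Proof:* Let $\mathcal A$ be the square system of Theorem 3.1 for $\tau=1$ and $d=2$. For each $k\in\Phi$, choose real matrices $C_k,C_k'$ with
$$C_k+\omega^kC_k'=\widehat A_k^{-1}.$$
This is possible because $1$ and $\omega^k$ span $\mathbb F_k$ over $\mathbb R$. Stack the $C_k$ as the first frontal slice of a tensor $\mathcal C$ and the $C_k'$ as the second. Let the other slices be zero, and put $\mathcal A'=\mathcal C*\mathcal A$. Part (a) follows from Lemma 2.1(c).

Every Fourier slice of $\mathcal A'$ contains $I_n$ as a block of rows, so $\mathcal A'$ has full column rank. Projection onto a uniformly chosen equation of this block removes, in expectation, a fraction $1/n$ of the squared error at that frequency. The max-distance choice removes at least as much. Now sum over the frequencies. Since $\mathcal X^\star$ is real, taking the real part cannot increase the Frobenius error. ∎

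**Remark 6.1.** Let $n$ be even, $p=n/2$ and $\eta\le1/(4n)$, and use the initial error of Theorem 3.1(b). Then ATRKR-MD-II halves the squared error within $\lceil n\ln2\rceil$ steps. Every rule that uses one-slice sketches of size one needs at least $nl/16$ steps.

For fixed row probabilities, the order $l$ of the gain is optimal. If each frequency in $\Phi$ has a row distribution with gap at least $\lambda$, then the average of these $L$ distributions is a common distribution with gap at least $\lambda/L$.

## 7. Conclusion

For real sketches with at most $d$ nonzero frontal slices and $\tau d\ge2$, the best worst-case gap of the TSP method is asymptotically $\frac\tau n\min\{1,\frac{2d}l\}$ as $l\to\infty$ and $\tau/n\to0$. For $\tau=d=1$ it is zero. Adaptive selection does not remove the obstruction, and under the dimension assumptions of Theorem 5.1(b) a condition number of order $\sqrt{l/d}$ already exhibits it. This gives a quantitative basis for the frequency-dependent strategies of [4].

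Our bounds match only up to constants when $\tau/n$ is a fixed fraction, and they do not determine the order of the gap in general when $\tau/n\to1$.
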